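# Gaussian Robust Control with Non-Quadratic Payoffs: What the Decision Rule Reveals About Nature

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the discounted Hansen–Sargent model with known linear dynamics, standard Gaussian shocks, a known strongly convex cost of control and an unknown utility of the state. Nature pays θ times the relative entropy, and may either choose any law of the shock or only shift its mean. We impose a quadratic growth condition, which for bounded controls follows from one-sided majorants, and mostly assume that the control matrix has full row rank. We show that the two natures lead to the same interior decisions on a set of positive measure only if both value functions are quadratic. This is so even when the utilities, discount factors and values of θ differ. Outside the quadratic case, the decisions determine θ for the mean-shifting nature, provided that they do not steer the expected state into a null set. For the unrestricted nature they determine θ up to a rational factor, and every positive rational factor can occur.

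**Keywords** Robust control · Zero-sum stochastic games · Multiplier preferences · Observational equivalence · Entire functions

## 1 Introduction

This paper concerns the discounted robust control model of Hansen and Sargent [6] with Gaussian shocks. In this model a malevolent nature alters the law of the shocks and pays θ times the relative entropy of the alteration. If the dynamics are linear and the payoff is quadratic, the controller acts in the same way whether nature may choose any law or may only shift the mean. This fact goes back to Jacobson [9] and Whittle [20]; see also [5, 6] and, for recent results on Gaussian worst cases in linear-quadratic problems, [19]. Mean shifts also suffice for diffusions, by Girsanov's theorem [8].

Jaśkiewicz and Nowak [10, Sect. 5] kept the mean-shifting nature in discrete time and used one-sided majorants to admit non-quadratic payoffs. Neither justification covers this case. It is no surprise that the worst-case law is then not Gaussian, but that law is never observed. We therefore ask about behaviour. *Is the decision rule obtained with mean shifts one that a controller facing the unrestricted nature would use, perhaps with another utility, discount factor and θ? Could a controller with no doubts about the model use it?*

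Earlier work points to positive answers. In the linear-quadratic permanent income model, a change in θ can be offset by a change in the discount factor [7]. Static multiplier preferences over Savage acts cannot be told apart from expected utility [18]. Decision rules generally do not identify the discount factor when the utility is free [14, 17]. Moreover, in our problem one free function is being fitted to one observed function.

We show that both answers are negative unless the value function is quadratic. We take payoffs of the form $U(x)-c(a)$ with a known cost $c$, as in [10, Example 7]. Decision rules are defined through the optimality equation, and its solution is subject to a quadratic growth condition. Suppose that the controls can move the state in every direction, and that two models prescribe the same interior actions on a set of positive measure. If their value functions are not both quadratic, then:

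- either both natures are unrestricted or neither is;
- if neither is, then $\theta_1=\theta_2$, where $\theta=\infty$ stands for a controller without doubts (when both parameters are finite, we assume that the expected next states do not form a null set);
- if both are, then $\theta_1/\theta_2$ is rational.

The last statement is sharp: a single non-linear rule can be optimal for all of $\theta=1,\frac12,\frac13,\dots$. The ambiguity disappears when the utilities are real-analytic, the action set is compact, and the rule stays at one boundary action on an open set of states. To our knowledge, no converse to the linear-quadratic equivalences was known, even for a common utility and a common θ.

Sections 2 and 3 contain the tools and the models. Section 4 deals with the unrestricted nature and allows fewer controls than states. There θ turns out to be tied to the residues of a meromorphic function. Section 5 reduces the case of mean shifts to a Monge–Ampère equation. The last section treats binding constraints and the example of [10].

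## 2 Preliminaries

Let $\gamma$ be the standard Gaussian law on $\mathbb R^n$ and let $\omega(x)=1+|x|^2$. For $z,w\in\mathbb C^n$ we write $z\cdot w=\sum z_iw_i$. The letter $C$ denotes constants that may change from line to line. Null sets are Lebesgue null sets. A function is *quadratic* if it equals a polynomial of degree at most two almost everywhere.

We use two forms of the identity theorem. An entire function on $\mathbb C^n$ that vanishes on a non-empty open subset of $\mathbb R^n$ is zero. So is a real-analytic function on a ball that vanishes on a non-null set.

For a Borel function $g$, put
$$\mathcal Eg(y)=\int g(y+e)\,\gamma(de).$$

**Lemma 1** *Assume that $\mathcal E|g|$ is finite everywhere.*

(i) *$\mathcal Eg$ extends to an entire function, and $|\mathcal Eg(y+i\eta)|\le \mathcal E|g|(y)\,e^{|\eta|^2/2}$ for $y,\eta\in\mathbb R^n$.*

(ii) *If $\mathcal Eg=0$ on a ball, then $g=0$ almost everywhere. If $\mathcal Eg$ is quadratic on a ball, then $g$ is quadratic.*

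(iii) *If $g\le C\omega$ and $\mathcal Eg\ge -C\omega$, then $\mathcal E|g|\le C\omega$, and the second derivatives of $\mathcal Eg$ at $y+i\eta$ are bounded by $C\omega(y)e^{|\eta|^2}$.*

*Proof* The extension is
$$\mathcal Eg(z)=(2\pi)^{-n/2}e^{-z\cdot z/2}\int e^{z\cdot x}g(x)e^{-|x|^2/2}\,dx. \tag{1}$$
The integral is an everywhere convergent Laplace transform. This gives (i) and the first part of (ii). The second part follows because $\mathcal E$ changes a quadratic polynomial only by a constant. For (iii), write $|g|=2\max\{g,0\}-g$, and apply (i) and Cauchy's estimates on unit polydiscs. □

**Lemma 2** *If an entire function $J$ on $\mathbb C^n$ has no zeros and $|J(z)|\le e^{C(1+|z|^2)}$, then $J=e^Q$ for a polynomial $Q$ of degree at most two.*

*Proof* Write $J=e^Q$ with $Q$ entire. By Hadamard's factorization theorem, $Q$ has degree at most two on each complex line through the origin. Hence its homogeneous terms of higher degree vanish. □

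The next result is due to Jörgens [11], Calabi [2] and Pogorelov [15].

**Lemma 3** *A $C^\infty$ function on $\mathbb R^n$ whose Hessian is positive definite and has constant determinant is quadratic.*

## 3 Robust Control Models with Gaussian Shocks

Consider the system
$$x_{t+1}=Dx_t+Ba_t+\xi_t,\qquad x_t\in\mathbb R^n,\quad a_t\in A.$$
The following objects are fixed throughout.

(A1) $D$ is a non-singular $n\times n$ matrix, $B$ is an $n\times d$ matrix, and $A\subset\mathbb R^d$ is closed and convex with non-empty interior.

(A2) The *cost* $c:\mathbb R^d\to\mathbb R$ is continuously differentiable and strongly convex.

By (A2), $c$ is bounded below and $\nabla c$ is a bijection of $\mathbb R^d$ with a Lipschitz inverse.

Having seen $x_t$ and $a_t$, nature chooses the law $\nu$ of $\xi_t$ from a family $\mathcal P$. The controller receives
$$U(x_t)-c(a_t)+\theta\,\mathrm{Ent}(\nu),$$
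where $U$ is a real Borel function and $\mathrm{Ent}(\nu)$ is the entropy of $\nu$ relative to $\gamma$. Payoffs are discounted by $\beta\in(0,1)$. We distinguish two types of models.

- In a *mean-shift model*, $\mathcal P=\{N(b,I):b\in\mathbb R^n\}$ and $\theta\in(0,\infty]$. The value $\theta=\infty$ means that $\nu=\gamma$ and there is no penalty.
- In an *unrestricted model*, $\mathcal P$ consists of all laws of finite entropy and $\theta\in(0,\infty)$.

The optimality equation is
$$V(x)=U(x)+\sup_{a\in A}\big[H(Dx+Ba)-c(a)\big], \tag{2}$$
where, with $W=\beta V$,
$$H(y)=\inf_{\nu\in\mathcal P}\Big[\int W(y+e)\,\nu(de)+\theta\,\mathrm{Ent}(\nu)\Big]. \tag{3}$$
In a mean-shift model we put $G=\mathcal EW$. Then $H=G$ if $\theta=\infty$, and otherwise
$$H(y)=\inf_{m\in\mathbb R^n}\big[G(m)+\tfrac{\theta}{2}|m-y|^2\big]. \tag{4}$$
In an unrestricted model, the variational formula for the entropy ([4, Proposition 1.4.2], extended by truncation) gives
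$$H=-\theta\ln K,\qquad K=\mathcal E\big(e^{-W/\theta}\big). \tag{5}$$
Then (2) is the risk-sensitive recursion of [1, 5, 13].

We regard a real-valued Borel solution $V$ of (2) as part of the model. A *decision rule* is a Borel map $f:\mathbb R^n\to A$ attaining the supremum in (2) at every $x$. A model is *regular* if:

(G1) $V\le C\omega$;

(G2) $H$ is finite and, if $\theta<\infty$, then $H\ge-C\omega$.

When the controls are bounded, as in [10], one-sided majorants are enough.

**Lemma 4** *If $A$ is compact, $U\le C\omega$ and (G1) holds, then (G2) holds.*

*Proof* Let $\rho=\max_{a\in A}|Ba|$. Since $V$ is real-valued and $D$ is onto, the set $\{H>-\infty\}$ meets every closed ball of radius $\rho$. This set is also convex. For $\theta=\infty$ this follows from (1). For $\theta<\infty$ it follows because $\Lambda(y)=\theta|y|^2/2-H(y)$ is convex, being a supremum of affine functions or a multiple of the logarithm of a Laplace transform. Hence $H>-\infty$ everywhere. By (G1), $H\le\mathcal EW<\infty$.

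Let $\theta<\infty$. Both natures can shift the mean, so $\mathcal EW(m)\ge H(0)-\theta|m|^2/2$. By Lemma 1(iii), $\mathcal E|W|\le C\omega$. Thus the unit ball around any point $m$ contains some $x$ with $V(x)\ge-C\omega(m)$. On the other hand, (2) gives
$$V(x)\le C\omega(x)-\inf_{|w-Dx|\le\rho}\Lambda(w).$$
Therefore the closed ball of radius $\rho'=\rho+\|D\|$ around any point $y$ contains some $w$ with $\Lambda(w)\le C\omega(y)$.

Apply this to the $2^n$ centres $y+2\rho'(\pm1,\dots,\pm1)$. We obtain one point in each open orthant around $y$, so $y$ lies in the convex hull of these points. By convexity, $\Lambda(y)\le C\omega(y)$. □

Our theorems use only (2). The next result links that equation with the game for Lipschitz utilities. As in [10], nature is confined to strategies with finite expected discounted entropy.

**Proposition 1** *Let $A$ be compact, $U$ Lipschitz and $\beta\|D\|<1$. For either type of nature, (2) has a unique Lipschitz solution $V$. It gives a regular model and is the maxmin value of the game. A Borel map $f:\mathbb R^n\to A$ is an optimal stationary strategy if and only if it is a decision rule.*

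*Proof* Let $W$ have Lipschitz constant at most $L$. The infimum in (3) is attained by a law $\nu_y$ that is Borel in $y$. In an unrestricted model its density with respect to $\gamma$ is proportional to $e^{-W(y+\cdot)/\theta}$. In a mean-shift model it exists by continuity and coercivity.

For $\theta<\infty$, comparison with $\gamma$ gives
$$\theta\,\mathrm{Ent}(\nu_y)\le L\int|e|\,d\nu_y+L\int|e|\,d\gamma .$$
For every $\nu$ and $\tau>0$ we also have
$$\tau\int|e|\,d\nu\le \mathrm{Ent}(\nu)+\ln\int \exp(\tau|e|)\,d\gamma. \tag{6}$$
Taking $\tau>L/\theta$, we see that $\mathrm{Ent}(\nu_y)$ and $\int|e|\,d\nu_y$ are bounded by a constant $\kappa=\kappa(L,\theta)$. This is trivial for $\theta=\infty$. Moreover, $H$ has Lipschitz constant at most $L$.

Let $L=\mathrm{Lip}(U)/(1-\beta\|D\|)$. The right side of (2) maps the set of $L$-Lipschitz functions into itself. Following [10], we use the norm $\sup_x|V(x)|/(r+|x|)$ with a large constant $r$. The map has modulus at most $\beta\max\{\|D\|,\,1+(\rho+\kappa)/r\}<1$, where $\rho=\max_A|Ba|$. So it has a fixed point, and the resulting model is regular.

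Now let $V$ be any Lipschitz solution. By (6), every admissible strategy of nature satisfies $\sum_t\beta^tE|\xi_t|<\infty$. Hence $\sum_t\beta^tE|x_t|<\infty$ and $\beta^tEV(x_t)\to0$. Iterating (2), we find that every decision rule guarantees $V(x_0)$. The reply $\nu_{Dx_t+Ba_t}$ is admissible and holds the controller to $V(x_0)$. It holds the controller strictly below $V(x_0)$ if the first action does not attain the supremum in (2). The remaining claims follow. □

*Remark 1* Models can be built backwards. Fix a type of nature and $\theta$. Take a real Borel function $W\le C\omega$ for which $H$ and the supremum $S(x)$ in (2) are finite. For any $\beta$, the functions $V=W/\beta$ and $U=V-S$ satisfy (2). Thus the decision rule never reveals $\beta$, in line with [14, 17].

*Example 1* (The linear-quadratic case) Let $n=d=1$, $D=B=1$, $A=\mathbb R$, $c(a)=a^2$ and $\kappa>0$. For any $\theta$, put
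$$W(x)=-\frac{\kappa x^2}{2(1+\kappa/\theta)}.$$
Both (4) and (5) give $H(y)=-\kappa y^2/2$ up to a constant. By Remark 1, the rule $f(x)=-\kappa x/(2+\kappa)$ is consistent with both types of nature and with every $\theta$.

We now compare two models, and use the subscripts $1$ and $2$ for their ingredients. The models *agree* if they have decision rules that coincide, and take values in the interior of $A$, on a non-null Borel set $O$. Write $f$ for the common rule on $O$. We shall refer to the following condition.

(T) The set of *targets* $Y=\{Dx+Bf(x):x\in O\}$ is not null.

For $n=1$, it holds if $O$ contains an interval on which $Dx+Bf(x)$ is continuous and non-constant.

By Lemma 1, $H$ is real-analytic on $\mathbb R^n$ in a regular model that is unrestricted or has $\theta=\infty$. In the other models it may have kinks.

**Lemma 5** *In a regular mean-shift model put $s=1/\theta\ge0$. There is an open set of full measure on which $H$ is real-analytic and on which, with $m(y)=y-s\nabla H(y)$,*
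$$\nabla G(m(y))=\nabla H(y),\qquad H(y)=G(m(y))+\tfrac s2|\nabla H(y)|^2. \tag{7}$$
*On this set $I+s\nabla^2G(m(y))$ is positive definite and $m$ is a local diffeomorphism.*

*Proof* Since $G\ge H$, Lemma 1 shows that $G$ is entire. The case $s=0$ is trivial, so let $s>0$. Put $\varphi(m)=|m|^2/2+sG(m)$. By (4),
$$sH(y)=\tfrac12|y|^2-\varphi^*(y),\qquad \varphi^*(y)=\sup_m\,[y\cdot m-\varphi(m)].$$
As $\varphi^*$ is finite everywhere, $\varphi$ is superlinear. So maximizers exist and are locally bounded in $y$. They solve $\nabla\varphi(m)=y$ and are subgradients of $\varphi^*$ at $y$.

Almost every $y_0$ is a point of differentiability of the convex function $\varphi^*$ and, by Sard's theorem, a regular value of $\nabla\varphi$. At such a point the maximizer $m_0$ is unique and $\nabla^2\varphi(m_0)$ is positive definite. For $y$ near $y_0$, all maximizers are near $m_0$. They are therefore given by the analytic local inverse of $\nabla\varphi$. This inverse equals $\nabla\varphi^*(y)=m(y)$, and the claims follow. □

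**Lemma 6** *Let two regular models agree. If one of them is unrestricted or has $\theta=\infty$, then (T) holds. Under (T), there is an open ball on which $H_1$ and $H_2$ are real-analytic, the conclusions of Lemma 5 hold for each mean-shift model, and*
$$B^{\top}\nabla H_1=B^{\top}\nabla H_2 .$$

*Proof* Let $x\in O$ have target $y$. If $H_i$ is differentiable at $y$, the first-order condition reads
$$\nabla c(f(x))=B^{\top}\nabla H_i(y). \tag{8}$$
If $H_i$ is real-analytic on $\mathbb R^n$, it follows that
$$x=D^{-1}\big(y-B(\nabla c)^{-1}(B^{\top}\nabla H_i(y))\big).$$
Then $O$ is the image of $Y$ under a locally Lipschitz map, so $Y$ is not null.

Assume (T). The required regularity holds for both models on an open set of full measure. This set is a countable union of balls, and one of them meets $Y$ in a non-null set. On that ball, apply (8) and the identity theorem. □

**Lemma 7** *In a regular model, if $V$ is quadratic, then so is $H$. If $H$ is quadratic on some ball, then $V$ is quadratic.*

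*Proof* The first claim is a direct computation from (4) or (5). Suppose that $H$ is quadratic on a ball.

In a mean-shift model, pass to a smaller ball on which Lemma 5 applies. There $m$ is affine and invertible. By (7), $G$ is quadratic on an open set, and Lemma 1(ii) applies.

In an unrestricted model, $H$ is quadratic on $\mathbb R^n$ by analyticity. By (1) and (5), the integrable function
$$p(x)=(2\pi)^{-n/2}\exp\big(-W(x)/\theta-|x|^2/2\big) \tag{9}$$
has Laplace transform $\exp(|y|^2/2-H(y)/\theta)$. So $p$ is almost everywhere proportional to a Gaussian density, and $W$ is quadratic. □

## 4 Models with an Unrestricted Nature

In this section $B$ may have any rank, so some state variables may be exogenous. We write $\partial_v$ for the derivative in direction $v$, and impose the following condition on an unrestricted model.

(N) For some $v$ in the range of $B$, the function $\partial_v^3H$ is not identically zero.

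If $B$ has rank $n$, then by Lemma 7 condition (N) says exactly that $V$ is not quadratic.

**Theorem 1** *Assume (A1)–(A2). Let model 1 be regular and unrestricted, and let it satisfy (N). Then there is a positive integer $j$ with the following property. Every regular model 2 that agrees with model 1 is unrestricted, and*
$$\theta_2\in\Big\{j\theta_1,\ \frac{j\theta_1}{2},\ \frac{j\theta_1}{3},\ \dots\Big\}.$$

*Proof* Take $v$ from (N). The set $Z=\{y:\partial_v^3H_1(y)\ne0\}$ is open and dense. By Lemma 1(i), (5) and (G2), the function $K_1$ is entire and
$$|K_1(y+i\eta)|\le K_1(y)e^{|\eta|^2/2}\le e^{C(1+|y|^2+|\eta|^2)}.$$
For $y\in Z$ put $k_y(t)=K_1(y+tv)$, $t\in\mathbb C$. This function has a zero. Otherwise, by Lemma 2, $H_1(y+tv)$ would be quadratic in real $t$, contrary to $y\in Z$.

Fix $y_0\in Z$ and a zero $t_0$ of $k_{y_0}$, and let $j$ be its multiplicity. These choices do not depend on model 2.

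Let model 2 agree with model 1, and put $\Delta=H_2-H_1$. On the ball given by Lemma 6 we have $\partial_v\Delta=0$, and hence also $\partial_v\nabla\Delta=0$.

Suppose that model 2 is a mean-shift model, and let $s=1/\theta_2\ge0$. Choose $y\in Z$ in the ball. For small real $t$,
$$\Delta(y+tv)=\Delta(y),\qquad \nabla\Delta(y+tv)=\nabla\Delta(y).$$
The set $\Omega=\{t\in\mathbb C:k_y(t)\neq0\}$ is open and connected, and it contains the real axis. On $\Omega$ define
$$P(t)=-\theta_1\frac{\nabla K_1(y+tv)}{K_1(y+tv)}+\nabla\Delta(y),$$
$$\Phi(t)=G_2\big(y+tv-sP(t)\big)+\tfrac s2\,P(t)\cdot P(t).$$
Since $G_2$ is entire, $\Phi$ is holomorphic on all of $\Omega$.

For small real $t$ we have $P(t)=\nabla H_2(y+tv)$. So (7) gives
$$\Phi(t)=H_2(y+tv)=-\theta_1\ln k_y(t)+\Delta(y).$$
It follows that $\Phi'=-\theta_1k_y'/k_y$ throughout $\Omega$. Integrate this identity over a small circle around a zero of $k_y$. The left side gives $0$. The right side gives $-2\pi i\theta_1$ times the multiplicity of the zero. This is a contradiction.

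Thus model 2 is unrestricted. Both $H_1$ and $H_2$ are then real-analytic on $\mathbb R^n$, so $\partial_v\Delta=0$ everywhere. Put $l(t)=K_2(y_0+tv)$. Then
$$\theta_1\,k_{y_0}'/k_{y_0}=\theta_2\,l'/l$$
on the real axis, and therefore as meromorphic functions on $\mathbb C$. Comparing residues at $t_0$ gives $j\theta_1=j'\theta_2$, where $j'$ is the order of vanishing of $l$ at $t_0$. Hence $j'$ is a positive integer. □

The next example shows that all the values listed in Theorem 1 can occur together.

*Example 2* (One rule for $\theta=1,\frac12,\frac13,\dots$) Let $n=d=1$, $D=B=1$, $A=[0,1]$ and $c(a)=a^2$. For a positive integer $j$, take the unrestricted nature with $\theta=1/j$ and
$$W_j(x)=-\frac1j\ln\sum_{l=0}^{j}\binom jl e^{-lx-l^2/2}.$$
This function is increasing, concave and Lipschitz, and it is not quadratic. The operator $\mathcal E$ maps $e^{-lx-l^2/2}$ to $e^{-ly}$. Hence (5) gives
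$$K(y)=(1+e^{-y})^j,\qquad H(y)=-\ln(1+e^{-y}).$$
So $H$ does not depend on $j$. For any $\beta$, Remark 1 yields regular models with Lipschitz utilities $U_j$. By Proposition 1, they have the same optimal stationary strategy. It is the unique solution $f(x)\in(0,\frac12)$ of
$$2f(x)=\frac{1}{1+e^{x+f(x)}}.$$
For $j=1$ all zeros of $K$ are simple. By the proof of Theorem 1, every regular model with this rule is unrestricted, and the possible values of $\theta$ are exactly $1,\frac12,\frac13,\dots$.

*Example 3* (The growth condition is needed) Keep the system and the cost of Example 2. For any $\theta\in(0,\infty)$, take the unrestricted nature and
$$W(x)=-\theta\ln\sum_{l=0}^\infty\frac{e^{-lx-l^2/2}}{\theta^l\,l!}.$$
Then $H(y)=-e^{-y}$. The same $H$ arises for $\theta=\infty$ from $W(x)=-e^{-x-1/2}$. All these models satisfy (G1). They share one decision rule, which is interior for large $x$. For finite $\theta$ they violate (G2). By Lemma 4, it is the one-sided majorant on $U$ that excludes them.

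Theorem 1 is about exact agreement. Under a priori bounds it also rules out arbitrarily good approximation.

**Corollary 1** *Let $A$ be compact and let model 1 be as in Theorem 1. Suppose that its rule $f_1$ is interior on a non-null Borel set $O$. For all $L,\underline\theta>0$ there is $\delta>0$ such that*
$$\int_O|f-f_1|\,dx\ge\delta$$
*for every decision rule $f$ of every mean-shift model with $\theta\in[\underline\theta,\infty]$ and $\mathrm{Lip}(\beta V)\le L$.*

*Proof* Otherwise there is a sequence of such models whose rules converge to $f_1$ almost everywhere on $O$. Adding constants, we may assume that $W(0)=0$ in each of them. Along a subsequence, the numbers $s=1/\theta$ converge and the functions $W$ converge locally uniformly to an $L$-Lipschitz function. The functions $G$ then converge locally uniformly too. Since $|\nabla G|\le L$, formula (4) can be written as
$$H(y)=\min_{|q|\le L}\big[G(y-sq)+\tfrac s2|q|^2\big].$$
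So the functions $H$ converge locally uniformly to the one determined by the limiting $s$ and $W$. For almost every $x\in O$, the action $f_1(x)$ attains the supremum in (2) for this limit. By Remark 1, we obtain a regular mean-shift model that agrees with model 1. This contradicts Theorem 1. □

*Remark 2* Recognizing a Gaussian law by the absence of complex zeros is the idea behind Cramér's decomposition theorem [3]. Counting multiplicities is the classical way of showing that entire infinitely divisible characteristic functions have no zeros; see [12]. Example 3 is built from the Poisson law, which is infinitely divisible. The pattern of our results, identification except in the Gaussian case, recalls Reiersøl's theorem on errors in variables [16].

## 5 Models with Mean Shifts

The function $G$ has no singularities to compare, so mean-shift models need a different argument.

**Theorem 2** *Assume (A1)–(A2) and that $B$ has rank $n$. Let two regular mean-shift models agree, and let (T) hold. If $\theta_1\ne\theta_2$, then $V_1$ and $V_2$ are quadratic. If $\theta_1=\theta_2$, then $\beta_1V_1-\beta_2V_2$ is almost everywhere constant.*

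*Proof* On the ball given by Lemma 6 we have $\nabla H_1=\nabla H_2=:q$. Put $s_i=1/\theta_i$ and $m_i(y)=y-s_iq(y)$. By Lemma 5, each $m_i$ maps the ball onto an open set, and $\nabla G_i(m_i(y))=q(y)$.

If $s_1=s_2$, then $\nabla G_1=\nabla G_2$ on an open set. The second claim now follows from Lemma 1(ii).

Otherwise we may assume that $s:=s_1-s_2>0$. Define entire maps of $\mathbb C^n$ by
$$F_1(z)=z+s\nabla G_1(z),\qquad F_2(z)=z-s\nabla G_2(z).$$
Both map $\mathbb R^n$ into itself. On the ball, $F_1(m_1(y))=m_2(y)$ and $F_2(m_2(y))=m_1(y)$. By the identity theorem, $F_1$ and $F_2$ are mutually inverse on $\mathbb C^n$. Their Jacobian determinants $J_1,J_2$ therefore have no zeros, and
$$J_1(z)\,J_2(F_1(z))=1. \tag{10}$$

On $\mathbb R^n$, the map $F_1$ is the gradient of
$$\psi(m)=\tfrac12|m|^2+sG_1(m).$$
The Hessian of $\psi$ is a convex combination of $I$ and $I+s_1\nabla^2G_1$. By Lemma 5, it is positive definite at the points $m_1(y)$. Since it is nowhere singular, it is positive definite on all of $\mathbb R^n$.

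We claim that $G_i\ge-C\omega$ for $i=1,2$. If $s_i>0$, this follows from $G_i\ge H_i$ and (G2). It remains to consider $G_2$ when $s_2=0$. In that case $\psi$ is the function $\varphi$ from the proof of Lemma 5 for model 1. It is strictly convex, so $\nabla\varphi^*=F_1^{-1}=F_2$ on $\mathbb R^n$. Hence
$$s\nabla H_1(y)=y-F_2(y)=s\nabla G_2(y),\qquad y\in\mathbb R^n.$$
Thus $G_2-H_1$ is constant, and the claim follows from (G2) for model 1.

Lemma 1(iii) now gives
$$|J_i(y+i\eta)|\le C\omega(y)^ne^{n|\eta|^2}.$$
By Lemma 2, the restriction of $\ln|J_i|$ to $\mathbb R^n$ is a polynomial of degree at most two. It is bounded above by $C+n\ln\omega$. So its quadratic part is negative semidefinite, and its linear part vanishes on the kernel of the quadratic part. Therefore $\ln|J_1|$ and $\ln|J_2|$ are bounded above on $\mathbb R^n$.

By (10), the polynomial $\ln|J_1|$ is also bounded below, so it is constant. Thus $\det\nabla^2\psi$ is constant, and $\psi$ is quadratic by Lemma 3. Then $F_1$ is affine, and so is its inverse $F_2$. Hence $G_1$ and $G_2$ are quadratic, and Lemma 1(ii) completes the proof. □

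We can now answer the questions of the introduction.

**Theorem 3** *Assume (A1)–(A2) and that $B$ has rank $n$. Let two regular models agree. If both are mean-shift models with finite $\theta$, assume also (T). Then exactly one of the following holds:*

(a) *$V_1$ and $V_2$ are both quadratic;*

(b) *neither is quadratic, both models are mean-shift models, and $\theta_1=\theta_2\in(0,\infty]$;*

(c) *neither is quadratic, both models are unrestricted, and $\theta_1/\theta_2$ is rational.*

*In case (b), and in case (c) with $\theta_1=\theta_2$, the function $\beta_1V_1-\beta_2V_2$ is almost everywhere constant.*

*Proof* By Lemma 6, (T) holds and $H_1-H_2$ is constant on a ball. By Lemma 7, either both value functions are quadratic or neither is. Suppose that neither is. If one model is unrestricted, Theorem 1 gives (c). Otherwise Theorem 2 gives (b), together with the last claim.

In case (c), $H_1-H_2$ is constant on $\mathbb R^n$ by analyticity. If $\theta_1=\theta_2$, then $K_1$ and $K_2$ are proportional, and Lemma 1(ii) gives the last claim. □

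## 6 An Application to Models with Bounded Controls

In Example 2 the constraint on the controls never binds. For analytic utilities, a region in which the controller stays at one boundary action, such as zero investment, removes the rational ambiguity.

**Theorem 4** *Consider case (c) of Theorem 3.*

(i) *If $\theta_1>\theta_2$, then $V_1$ equals a real-analytic function almost everywhere.*

(ii) *Let $A$ be compact and let $U_1,U_2$ be real-analytic. If a decision rule of one of the models equals a fixed boundary point $a_0$ of $A$ on a non-empty open set, then $\theta_1=\theta_2$.*

*Proof* (i) Write $\theta_2/\theta_1=j_1/j_2$ with positive integers $j_1<j_2$. Since $H_1-H_2$ is constant, $K_1^{j_2}$ and $K_2^{j_1}$ are proportional on $\mathbb R^n$, and hence on $\mathbb C^n$. By Lemma 1(i),
$$|K_1(i\eta)|=C|K_2(i\eta)|^{\theta_2/\theta_1}\le C\exp\Big(\frac{\theta_2}{2\theta_1}|\eta|^2\Big).$$
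Let $p$ be the function (9) for model 1. By (1), its Fourier transform is $K_1(i\eta)e^{-|\eta|^2/2}$, which therefore decays at a Gaussian rate. By Fourier inversion, $p$ equals an entire function almost everywhere. By (G1), $p$ is bounded below by a positive continuous function, so this entire function is positive on $\mathbb R^n$. Taking logarithms proves (i).

(ii) As $H_1-H_2$ is constant, the two models have the same decision rules. Suppose, without loss of generality, that $\theta_1>\theta_2$. The function
$$S(x)=V_1(x)-U_1(x)=\max_{a\in A}\big[H_1(Dx+Ba)-c(a)\big]$$
is continuous, and hence real-analytic by (i). It equals $H_1(Dx+Ba_0)-c(a_0)$ on an open set, and therefore everywhere. So $a_0$ attains the maximum at every state.

Take $x\in O$ and the interior action $a=f(x)$. The function $x'\mapsto S(x')-H_1(Dx'+Ba)$ has a minimum at $x$. Since $D$ is non-singular, this gives
$$\nabla H_1(Dx+Ba_0)=\nabla H_1(Dx+Ba).$$
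By (8), $B^\top\nabla H_1(Dx+Ba_0)=\nabla c(a)$. The optimality of $a_0$ in the convex set $A$ now yields
$$\big(\nabla c(a)-\nabla c(a_0)\big)\cdot(a-a_0)\le0 .$$
As $a\neq a_0$, this contradicts (A2). □

*Example 4* (Example 7 in [10]) Let $n=d=1$, $D=B=1$, $A=[0,\hat a]$ and $c(a)=a^2$. Jaśkiewicz and Nowak consider two utilities:
$$U(x)=x,\qquad\text{and}\qquad U(x)=\begin{cases}x,&x\le0,\\ \ln(1+x),&x>0.\end{cases}$$
Both are increasing and Lipschitz, so Proposition 1 applies. The contraction in its proof preserves monotonicity, so $V$ is non-decreasing. The restriction of nature to shifts $b\le0$ in [10] is therefore immaterial.

For the first utility, $V$ is affine with slope $1/(1-\beta)$. The optimal action is $\min\{\hat a,\ \beta/(2-2\beta)\}$ for both types of nature and every $\theta$.

For the second utility, $V$ is not quadratic. Indeed, a Lipschitz quadratic $V$ is affine, and (2) would then make $U$ affine.

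Let $f$ be an optimal stationary strategy in the mean-shift model with this utility. We check that $f$ is interior on a non-null set. Since $V$ is non-decreasing and non-constant, $G'>0$. The minimizers in (4) are locally bounded, so the difference quotients of $H$ are locally bounded below by a positive number. As $c'(0)=0$, we get $f>0$ everywhere.

If $f=\hat a$ almost everywhere, then $H(x+\hat a)-H(x)\ge\hat a^2$ for all $x$, and $H$ grows at least linearly at $+\infty$. But $H-\beta V$ and $(1-\beta)V-U$ are bounded, because $V$ is Lipschitz. So $H$ grows logarithmically, which is a contradiction.

Theorem 3 now applies. At almost every state with $0<f(x)<\hat a$, the action $f(x)$ differs from that of any given decision rule of a regular unrestricted model, whatever its utility, discount factor and $\theta$. The same holds for any regular model with $\theta=\infty$. Thus this example of [10] describes behaviour that neither multiplier preferences nor expected utility reproduce with the same system and cost.

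*Remark 3* The Gaussian law matters. If $n=1$ and the shocks have density $\frac12\exp(-|e|)$, then any $C^2$ function $H$ with $H,H',H''$ of polynomial growth is the expectation of $W=H-H''$. A controller without doubts then imitates every rule generated by such an $H$. The known cost also matters in our argument, since (8) is what turns decisions into information about $H$. We do not know whether Theorem 2 has an analogue when $B$ has rank less than $n$. Nor have we treated the intermediate nature that chooses both the mean and the covariance of a Gaussian law.
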